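# Failing to Learn Equilibria in Weighted Load Balancing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a load balancing game with weighted tasks, every sequence of selfish improvements ends in a pure Nash equilibrium. We show that learning by small adjustments may nevertheless stay away from every equilibrium, and may do so from most initial states. For each $\eta\in(0,1/2)$ we construct such a game with 20 players and 10 machines. Each player has two admissible machines, costs are nondecreasing step functions, and no player is indifferent at any pure profile. Every trajectory of the replicator dynamics whose initial probabilities lie in $[\eta,1-\eta]$ oscillates forever, and its Nash gap stays above a positive constant. The same holds for Hedge, run on expected costs, with any sufficiently small constant step. Hence the Lyapunov approach of Bournez and Cohen, which is valid for unit weights, does not extend to weighted tasks, even after discarding a null set of initial states. Three cost values in the construction are tuned exactly, and the case of generic costs remains open.

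## 1 Introduction

Suppose that the owners of some tasks repeatedly choose machines on which to run them. Each owner keeps a probability distribution over machines and shifts it slightly towards those that perform well. If all tasks have the same size, a potential function decreases along the mean motion of this process. If sizes differ, there is still a function that decreases whenever one owner moves her task to a cheaper machine. One may therefore expect gradual learning to succeed here too, apart perhaps from exceptional initial states. We show that this expectation is wrong.

**Load balancing games.** In a *load balancing game* [12, 3], player $i$ has a weight $w_i>0$ and a set of admissible machines. The *load* of a machine is the total weight of the players who choose it. Machine $m$ has a nondecreasing cost function $C_m$, and each of its users pays $C_m(\text{load})$.

**Mixed strategies.** In our examples each player has two admissible machines, called her *first* and *second*. We write $q_i$ for the probability that she uses the second, and $Q=(q_i)_i$. Let $D_i(Q)$ be her expected cost if she uses the first machine, minus her expected cost if she uses the second. This function is multiaffine and does not depend on $q_i$. The *Nash gap*
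$$\operatorname{gap}(Q)=\max_i\ \max\{(1-q_i)D_i(Q),\,-q_iD_i(Q)\}$$
is the largest gain from a unilateral deviation. It vanishes exactly at the Nash equilibria, pure or mixed.

**Ordinal potentials.** When one player strictly lowers her cost, the vector of all players' costs, sorted in decreasing order, decreases lexicographically [4, 5]. We say that a game has *no ties* if no player is indifferent between two machines at a pure profile. The lexicographic rank of the sorted vector is then an ordinal potential in the sense of [13], and its minimizers are strict equilibria.

## 2 Learning Dynamics

**Replicator dynamics and Hedge.** The replicator dynamics is $\dot q_i=q_i(1-q_i)D_i(Q)$. Put $q_i=\sigma(y_i)$, where $\sigma(t)=1/(1+e^{-t})$. The dynamics becomes
$$\dot y=D(\sigma(y)).\tag{1}$$
*Hedge* with step $b$ is the iteration $y\leftarrow y+bD(\sigma(y))$.

**The stochastic algorithm.** Bournez and Cohen [3], following [15], study a payoff-based rule. All players sample a machine. One randomly selected player then moves her distribution a fraction $b\gamma(\text{cost})$ of the way towards the machine she sampled, where $\gamma$ is decreasing. Perturbations of order $b^2$ are allowed. We take the selection uniform and $\gamma$ affine on the range of costs. By [3, Theorem 1], as $b\to0$ the process with $1/b$ rounds per unit of time converges weakly to the replicator trajectory, up to a constant change of speed.

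**Results.** For every $\eta\in(0,1/2)$ we construct (Theorem 1) a 20-player load balancing game with no ties and with the following property. From every initial state in $[\eta,1-\eta]^{20}$, both (1) and small-step Hedge oscillate forever, with Nash gap bounded away from zero. This cube contains the uniform profile and has volume at least $1-40\eta$. It cannot be replaced by a set of full measure, since a strict equilibrium attracts an open set.

Such a game has no Lyapunov function (Corollary 1). This contradicts Theorem 4 of [3], which asserts that every ordinal potential game has one. The proof given there applies to mixed profiles a sign condition that an ordinal potential guarantees only at pure profiles. That argument remains valid for exact potential games. We also deduce that, in our games, the stochastic algorithm does not reach a certain fixed accuracy within $O(1/b)$ rounds (Corollary 2).

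The construction has two ingredients. First, four players who switch at the same time can raise the ordinal potential. Three cannot do so by the same mechanism (Proposition 1). Second, these four players must stay synchronized to within a bounded time, although the successive laps of the cycle become geometrically longer. We achieve this by a chain of increasingly slow moves, which turns a perturbation almost entirely into a harmless change in the length of the lap (Lemma 2).

**Related work.** For unweighted congestion games, Kleinberg, Piliouras and Tardos [11] prove that the replicator dynamics approaches the set of Nash equilibria from almost every initial state. Weighted games with affine costs, or exponential costs of a common rate, have weighted potentials [6, 8], and hence Lyapunov functions. Hedge can cycle in congestion games when its step is large [14]. Our example persists as the step tends to zero.

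Attracting cycles of the replicator dynamics are classical in games with improvement cycles [7, 10]. We borrow from this literature the comparison of trajectories with polygons of fictitious play [7]. For weakly acyclic games without ties, which include ours, Abbadi, Laraki and Mertikopoulos [1, Corollary 3] show that the minimal attractors are exactly the strict equilibria. Theorem 1 shows that, in load balancing games of a fixed size, the basins of these attractors can have arbitrarily small total volume.

The closest earlier idea that we know is due to Biggar and Papadimitriou [2]. In a general three-player game, they use symmetric trajectories through a mixed rest point to connect profiles that no improvement path connects. Here the connection must be realized with shared monotone costs, and an open set of trajectories must follow it infinitely often. The latter is delicate because (1) preserves volume [9].

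## 3 Joint Moves and the Core Game

A *joint move* is a change of machine by a set of players, each of whom would strictly gain both if she moved first and if she moved last.

**Proposition 1.** *In a load balancing game, a joint move of at most three players can be ordered into a sequence of strict unilateral improvements.*

**Proof.** Only the second of three movers needs attention. Suppose that two movers share neither their origin nor their destination. The move of one cannot reduce the gain of the other, so let them go first and second.

Otherwise all three share their origin, or all three share their destination. Then no move increases the gain of another mover. The second mover therefore gains at least as much as she would by moving last. $\square$

We now define the *core game*, which has eleven players and eight machines. Let $\delta>0$ be small, put $K=1/\delta$, and take parameters
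$$\ell\in[1.25,\,1.28],\qquad \kappa\in[\delta/3,\,\delta/2],\qquad \nu\in[0,\,\delta^2].\tag{2}$$

| Player | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Weight | 2 | 34 | 33 | 66 | 32 | 10 | 1 | 21 | 3 | 1 | 6 |
| First machine | T | A | B | E | S | M | S | M | T | M | T |
| Second machine | A | B | E | U | E | S | V | S | M | A | M |

The cost functions take the following successive values. A number in brackets is the largest load at which the value applies.

| Machine | Costs |
|---|---|
| A | $-\delta$ [3], $\ell$ [35], $7+3\delta$ |
| B | $-K$ [33], $7+2\delta$ |
| E | $5-\delta$ [65], $6$ [98], $7+\delta$ |
| M | $-1$ [1], $-\delta^2$ [4], $0$ [9], $1-\nu$ [20], $1$ [32], $8$ |
| S | $-K$ [1], $1-2\delta$ [11], $1-\delta$ [31], $5$ |
| T | $-K$ [2], $-\kappa$ [5], $\delta^2$ [9], $7+4\delta$ |
| U | $7$ |
| V | $0$ |

The two machines of a player have no cost value in common, so there are no ties. Adding one constant to all costs makes them positive and does not change $D$.

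**The cycle.** A *lap* consists of 18 phases.

- In phase 1, all players except player 7 use their first machine.
- For $k\le11$, phase $k$ ends when player $k$ moves to her second machine.
- Three *side moves* take place within phases. Player 10 moves to A during phase 3, player 7 moves to S during phase 6, and player 10 returns to M during phase 9.
- Phases 12 to 17 end when players $1,2,3,4,5,10$, in this order, return to their first machines.
- Phase 18 ends with a joint move of players $6,8,9,11$ to their first machines.

The joint move restores the profile of phase 1. It raises the largest cost paid from $6$ to $7+4\delta$.

Throughout, $\delta$ is sufficiently small. The constants $c>0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute unless stated otherwise. We write $f\approx g$ for $f=g(1+O(\delta))$, and $|\cdot|$ for the maximum norm.

Side moves do not change $D$. Let $d_k=(d_{k,i})_i$ be its value in phase $k$. The next table gives each entry up to $\approx$, with $p=7-\ell$ and $r=\ell-1$.

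| $k\backslash i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | δ | −p | −K | −1 | −1 | −4 | 5 | −4 | −1 | −r | −1 |
| 2 | δ | δ | −K | −1 | −1 | −4 | 5 | −4 | −8 | −6 | −8 |
| 3 | 7 | δ | δ | −1 | −1 | −4 | 5 | −4 | −8 | 1 | −8 |
| 4 | 7 | δ | δ | δ | −2 | −4 | 5 | −4 | −8 | 1 | −8 |
| 5 | 7 | δ | 2 | δ | δ | −4 | 5 | −4 | −8 | 1 | −8 |
| 6 | 7 | δ | 2 | δ | δ | 2δ | −K | δ | −8 | 1 | −8 |
| 7 | 7 | δ | 2 | δ | δ | 2δ | 1 | −4 | −1 | 1 | −1 |
| 8 | 7 | δ | 2 | δ | δ | 2δ | 1 | δ | −1 | 1 | −1 |
| 9 | 7 | δ | 2 | δ | δ | δ | 5 | δ | 2δ² | −1 | δ² |
| 10 | δ | δ | 2 | δ | δ | δ | 5 | δ | 2δ² | δ | −1 |
| 11 | δ | δ | 2 | δ | δ | δ | 5 | δ | 2δ² | δ | δ² |
| 12 | −K | δ | 2 | δ | δ | δ | 5 | δ | −κ | 1 | δ² |
| 13 | −K | −p | 2 | δ | δ | δ | 5 | δ | −κ | 1 | δ² |
| 14 | −K | −p | −K | δ | δ | δ | 5 | δ | −κ | −r | δ² |
| 15 | −K | −p | −K | −1 | δ | δ | 5 | δ | −κ | −r | δ² |
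| 16 | −K | −p | −K | −1 | −1 | δ | 5 | δ | −κ | −r | δ² |
| 17 | −K | −p | −K | −1 | −1 | −4 | 5 | −4 | −κ | −r | δ² |
| 18 | −K | −p | −K | −1 | −1 | −4 | 5 | −4 | −1 | −r | −1 |

Only players 1, 3 and 7 can pay $-K$. Let $\hat e$ be the vector $e\in\mathbb R^{11}$ with these three coordinates multiplied by $\delta$, and put $\|e\|=|\hat e|$. Then $\|D(Q)\|=O(1)$ at every profile.

## 4 A Self-Similar Polygon

Each pure profile $Q$ corresponds to the open orthant in which $y_i>0$ exactly when $q_i=1$. A *polygon* is a continuous piecewise linear path that has velocity $D(Q)$ in the orthant of $Q$. Its *corners* are the points where it changes orthant, including those of side moves. Positive multiples of polygons are polygons, after rescaling time.

For $y\in\mathbb R^{11}$, define $\tau_1,\dots,\tau_{11}$ and a linear map $L$ by
$$y_i+\sum_{k\le i}\tau_kd_{k,i}=0\quad(1\le i\le11),\qquad Ly=y+\sum_{k\le11}\tau_kd_k.\tag{3}$$
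Note that $Ld_1=0$. Let
$$\Omega=\{y:\ y_1<0,\ \ y_7\ge0,\ \ y_i\le0\text{ for }i\ne7,\ \ |y|\le2|y_1|\}.$$

**Lemma 1.** *Let $y\in\Omega$ and $s=|y_1|$. The polygon that leaves $y$ with velocity $d_1$ runs through phases 1 to 11 and arrives at $Ly$. At each corner, every coordinate other than that of the mover has modulus at least $cs$. The durations satisfy $\tau_k\asymp K^{n_k}s$, where*
$$(n_1,\dots,n_{11})=(1,2,4,5,6,7,8,9,11,12,14).$$
*With $\rho=\delta\tau_{11}\asymp K^{13}s$, we have*
$$Ly\approx\rho\,(1,\ 1,\ 2K,\ 1,\ 1,\ 1,\ 5K,\ 1,\ 2\delta,\ 1,\ 0).\tag{4}$$

**Proof.** We have $\tau_1=Ks$. Inductively, all phases before phase $k$ have length $O(\delta\tau_k)$, so at the end of phase $k$ coordinate $k+1$ is $\approx d_{k,k+1}\tau_k$. Hence
$$\tau_{k+1}\approx\tau_k\,|d_{k,k+1}|/d_{k+1,k+1}.$$
This gives the exponents. Formula (4) follows from $(Ly)_i=\sum_{i<k\le 11}\tau_kd_{k,i}$.

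Apart from coordinate $k$ in phase $k$, a coordinate moves towards zero in only five cases.

- Coordinate 10 in phase 3, coordinate 7 in phase 6 and coordinate 10 in phase 9 reach zero after times $\approx6\tau_2$, $5\delta\tau_5$ and $\tau_8$. These are the side moves, and they occur early in their phases.
- Coordinate 8 in phase 6 and coordinate 11 in phase 9 start at approximately the same value as the mover's coordinate, with half its speed. They cover about half the distance to zero.

So the itinerary is as claimed.

On the first segment, all coordinates except the first move away from zero at speed at least $c$, for time $Ks$. Every later segment lasts at least $cK^2s$, and all speeds are at least $c\delta^2$. Thus a coordinate has modulus at least $cs$ at a corner if it moved away from zero on the preceding segment, or moves towards zero on the following one. The only other cases are the two halfway stops, where the moduli are $\approx2\tau_5$ and $\tau_8/2$. $\square$

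We now choose the parameters so that the four players of the joint move reach zero together.

**Proposition 2.** *There are parameters satisfying (2) and a point $Y\in\Omega$, with $Y_1=-1$, $|Y|\le3/2$ and $\|Y\|=O(\delta)$, such that the polygon from $Y$ runs through a whole lap and ends at $\lambda Y$, where $\lambda\asymp K^{14}$. Its last phase has duration $\asymp K^{11}$. At the end of each of phases 11 to 18, every coordinate other than those of the movers has modulus at least $cK^9$.*

**Proof.** Let $\Omega_1$ be the compact convex set of points $y\in\Omega$ with $y_1=-1$ and $y_6=y_8=y_9=y_{11}=0$. Take $y\in\Omega_1$ and any parameters in (2).

From $Ly$, follow the velocities $d_{12},\dots,d_{18}$, ending the successive segments when coordinates $1,2,3,4,5,10,11$ vanish. For now, ignore the signs of coordinates 6, 8 and 9. Put
$$\varphi=\frac{1+1/p}{r}\in[4.19,\,4.70],\qquad\psi=\varphi+\frac1p\in[4.3,\,4.9].$$
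By (4) and the table,
$$(\tau_{12},\dots,\tau_{18})\approx\rho\,(\delta,\ 1/p,\ 2,\ 1,\ 1,\ \varphi-4,\ \psi\delta^2).$$
The endpoint $y^+$ has $y^+_{11}=0$ and
$$(y^+_1,y^+_2,y^+_3,y^+_4,y^+_5,y^+_7,y^+_{10})\approx\rho\,(-K\psi,\ -p\varphi,\ -K(\varphi-2),\ 3-\varphi,\ 4-\varphi,\ 5K,\ -r\psi\delta^2).\tag{5}$$
Its remaining coordinates satisfy
$$y^+_8=\rho\,(17-4\varphi+O(\delta)),\qquad y^+_9=\delta\rho\,(2-\psi\kappa/\delta+O(\delta)),$$
$$y^+_6-y^+_8=2\delta(\tau_7+\tau_8)-\nu(\tau_9+\dots+\tau_{18}).$$
The last identity is exact, since the cost functions give $d_{7,6}=d_{8,6}=2\delta$ and $d_{k,6}-d_{k,8}=-\nu$ for $k\ge9$.

Consequently, whatever the other variables are:

- $y^+_8$ is negative at $\ell=1.25$ and positive at $\ell=1.28$;
- $y^+_9$ is positive at $\kappa=\delta/3$ and negative at $\kappa=\delta/2$;
- $y^+_6-y^+_8$ is positive at $\nu=0$ and negative at $\nu=\delta^2$.

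Let $\tilde y$ be $y^+/|y_1^+|$ with coordinates 6, 8 and 9 replaced by zero. By (5), $\tilde y\in\Omega_1$. Consider the continuous map
$$(y,\ell,\kappa,\nu)\mapsto(\tilde y,\ \ell-y_8^+,\ \kappa+y_9^+,\ \nu+y_6^+-y_8^+),$$
with the last three entries projected onto their intervals. By Brouwer's theorem it has a fixed point. The sign conditions exclude the endpoints of the intervals, so $y^+_6=y^+_8=y^+_9=0$ there.

Take $Y$ to be the first component of this fixed point, and $\lambda=|y_1^+|$. The bounds on $Y$ and $\lambda$ follow from (5). In phases 12 to 18, a coordinate that starts moving towards zero keeps doing so until its prescribed crossing. Hence the path is a polygon. These phases last at least $c\delta^2\rho$, and all speeds are at least $c\delta^2$. Together with (4), this gives the bound $c\delta^4\rho\asymp K^9$ at the corners. $\square$

We fix these parameters from now on. The next lemma is the source of stability.

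**Lemma 2.** *For every $e\in\mathbb R^{11}$ there is $\theta\in\mathbb R$ with $\|Le-\theta LY\|=O(\delta\|e\|)$.*

**Proof.** The first eleven rows of the table show that:

- all $\hat d_{k,i}$ are $O(1)$;
- $\hat d_{k,i}=O(\delta)$ for $i\le k\le11$;
- $|\hat d_{k,k+1}|\ge1/2$ for $k\le10$.

Discard the first equation of (3), set the last duration to zero, and solve
$$\hat e_i+\sum_{k\le\min(i,10)}t_k\hat d_{k,i}=0\qquad(2\le i\le11)$$
for $t_1,\dots,t_{10}$. Up to $O(\delta)$, the matrix of this system is triangular, with bounded entries and diagonal $(\hat d_{k,k+1})_k$. Hence $|t|=O(\|e\|)$.

Let $e'$ be $e$ with its first coordinate replaced by $-\delta t_1$. The durations that (3) assigns to $e'$ are $t_1,\dots,t_{10},0$. Thus $(Le')_i=\sum_{i<k\le10}t_kd_{k,i}$, and so $\|Le'\|=O(\delta\|e\|)$.

The vector $e-e'$ is $f(e)$ times the first unit vector, where $f(e)=e_1+\delta t_1=O(K\|e\|)$. The same construction applied to $Y$ gives $\|LY'\|=O(\delta^2)$ and $f(Y)=-1+O(\delta^2)$. For $\theta=f(e)/f(Y)$ we obtain
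$$Le-\theta LY=Le'-\theta LY',$$
which has norm $O(\delta\|e\|)$. $\square$

## 5 Trajectories That Follow the Polygon

To treat (1) and Hedge together, we allow small errors.

**Definition 1.** An *approximate solution* of the core game is a locally absolutely continuous path with $\dot y=D(\sigma(y))+\xi$ such that, on every bounded interval $J$,
$$\int_J|\xi|\,dt\le\delta^{100}\Big(1+\int_J\sum_iq_i(1-q_i)\,dt\Big).$$

Corners at which one player moves are treated by Lemma 4 in the appendix. The joint move needs a separate analysis.

Scale the polygon of Proposition 2 by a factor $s'\ge1$ and continue it into the next lap. Call the result $P(t)$, with the joint move at $t=0$. Let $t_*\asymp K^{11}s'$ be half the duration of its phase 18.

**Lemma 3.** *If an approximate solution satisfies $\|y(-t_*)-P(-t_*)\|\le\delta^{1/4}$, then for $|t|\le t_*$ we have $\|y(t)-P(t)\|=O(1)$ and $\operatorname{gap}(Q(t))\ge\delta^7$.*

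**Proof.** We argue up to the first time at which $\|y-P\|=K$. The estimates will show that there is no such time.

The seven players outside the joint move have $|P_i(t)|\ge ct_*$ throughout. Replacing their strategies by pure ones therefore creates an error whose integral is $O(Kt_*e^{-ct_*})=o(1)$ as $\delta\to0$.

Put $\zeta=-(y_6,y_8,y_9,y_{11})$ and $(u,u',v,v')=\sigma(\zeta)$. Up to this error and $\xi$, we have $\dot\zeta=\Phi_\delta(\sigma(\zeta))$. The map $\Phi_\delta$ is multiaffine, and the cost functions show that its coefficients are within $O(\delta)$ of those of
$$\Phi_0=\begin{pmatrix}4-7u'(1-vv')\\ 4-7u(1-vv')\\ 1-v'(1-u)(1-u')+7uu'-7v'\\ 1-v(1-u)(1-u')+7uu'-7v\end{pmatrix}.$$
At both $(0,0,0,0)$ and $(1,1,1,1)$, this vector equals $a=(4,4,1,1)$.

*Entry.* Let $t_0$ be a large constant, and consider $t\le-t_0$. As long as $|\zeta(t)-t\Phi_\delta(0)|\le1$, we have $|\sigma(\zeta)|=O(e^{t/2})$, and hence $\int|\xi|=o(1)$. Integration gives
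$$|\zeta(t)-t\Phi_\delta(0)|=O(e^{t/2})+o(1).$$
For $t_0$ large the right side is less than 1, so the estimate holds up to time $-t_0$. It also gives $\|y-P\|=O(1)$ up to that time. Since $\|D\|=O(1)$, the stopping time cannot occur within any further bounded interval when $\delta$ is small.

*The limit orbit.* Along any sequence of instances with $\delta\to0$, a subsequence of the paths $\zeta$ converges locally uniformly. The limit $\zeta^*$ solves $\dot\zeta=\Phi_0(\sigma(\zeta))$ and satisfies $\zeta^*(t)=ta+O(e^{t/2})$ as $t\to-\infty$.

There is only one such solution. Indeed, the difference $\Delta$ of two of them tends to zero at $-\infty$ and satisfies $|\dot\Delta|=O(e^{t/2}|\Delta|)$, so it vanishes by Gronwall's lemma. Thus $\zeta\to\zeta^*$ on bounded intervals, uniformly over the instances.

By uniqueness and symmetry, $u=u'$ and $v=v'$ along $\zeta^*$. If $v\ge u^2$, the first component of $\Phi_0$ is at least
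$$4-7u(1-u^4)\ge4-\tfrac{28}{5}\,5^{-1/4}>\tfrac14.$$
If $v\le u^2$, the third component is at least $1-u^2(1-u)^2>1/4$. Therefore $\mu=\min(u^2,v)$ satisfies $\dot\mu\ge\mu(1-\mu)/4$ almost everywhere. All coordinates of $\zeta^*$ thus tend to $+\infty$.

*Exit.* Choose a constant $N$ such that all components of $\Phi_\delta(\sigma(\zeta))$ are at least $1/2$ when $\min_i\zeta_i\ge N$. Enlarge $t_0$ so that $\min_i\zeta_i^*(t_0)\ge N+2$.

For $t\ge t_0$, as long as $\min_i\zeta_i(t)\ge N+(t-t_0)/2$, the errors have integral $o(1)$. The same inequality then holds with $N+1$ in place of $N$, so it persists.

It follows that the distance from $Q(t)$ to the pure profile of $P(t)$ has integral $O(1)$. Since $D$ is multiaffine and $\|D\|=O(1)$, we obtain $\|y-P\|=O(1)$.

*The gap.* For $t\le-t_0$, player 6 can gain at least a positive constant. For $|t|\le t_0$, some component of $\Phi_0$ exceeds $1/4$ along $\zeta^*$, while $u$ and $v$ are bounded away from 1. So the gap is again at least a constant.

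For $t\ge t_0$, if one of the four players has probability at least $\delta^4$ on the machine she is leaving, she can gain $\delta^4/2$. Otherwise $Q$ is within $\delta^4$ of the profile of phase 1, and player 1 can gain $\delta-O(\delta^3)$. $\square$

**Definition 2.** A point $y\in\Omega$, with $s=|y_1|$, is *good* if $s\ge K^{1/3}$, if $\min_i|y_i|\ge s^{1/2}$, and if $\|Ly-s'LY\|\le\delta^{1/3}$ for some real $s'$.

**Proposition 3.** *An approximate solution that starts at a good point keeps a Nash gap of at least $\delta^7$ forever. Along it, $\liminf q_i=0$ and $\limsup q_i=1$ for all eleven players.*

**Proof.** Let $y$ be the starting point. Comparing second coordinates in (4) gives $s'\asymp s$.

By Lemma 1, the polygon from $y$ reaches $Ly$. In each phase $k\in\{12,\dots,17\}$, the mover $i$ has $|\hat d_{k,i}|\ge1/5$. The linear map $e\mapsto e-(e_i/d_{k,i})d_k$, which takes one corner to the next, therefore has norm $O(1)$ with respect to $\|\cdot\|$.

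Hence the next six corners are within $O(\delta^{1/3})$ of those of $P$ in this norm. This is far below the bound on the coordinates in Proposition 2. So the polygon from $y$ follows these phases too, and passes within $O(\delta^{1/3})$ of $P(-t_*)$.

Up to that point it has twenty corners, each with a single mover. No player moves at two consecutive corners. Cut the polygon at the midpoints between corners, and apply Lemma 4 to each piece with $R=s^{1/2}$. Its hypotheses hold by Lemma 1, Proposition 2 and Definition 2; in particular, all durations are $O(K^{14}s)\le R^{100}$.

Starting from the error bound $\delta^{90}$, the final error is $O(K^{60}\delta^{90})=O(\delta^{30})$. Thus Lemma 3 applies after a shift of time. The solution reaches a point
$$y^{\rm new}=s'\lambda Y+t_*d_1+e,\qquad\|e\|=O(1),$$
and its gap has been at least $\delta^7$ all along.

Here $|y_1^{\rm new}|\asymp K^{14}s$ and $t_*\asymp K^{11}s$. Since $|Y|\le3/2$, the signs in $d_1$ show that $y^{\rm new}\in\Omega$, and
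$$\min_i|y^{\rm new}_i|\ge ct_*\ge|y_1^{\rm new}|^{1/2}.$$
Finally, $Ly^{\rm new}=s'\lambda LY+Le$, which by Lemma 2 is within $O(\delta)$ of a multiple of $LY$. So $y^{\rm new}$ is good, and the argument repeats.

In each lap, every coordinate takes values of both signs with modulus at least $cs$. As $s\to\infty$, the last assertion follows. $\square$

## 6 Non-Convergence from Most Initial States

It remains to steer a large set of initial states to good points. We use nine more players, who act for a while and then withdraw.

**Theorem 1.** *For every $\eta\in(0,1/2)$ there are constants $\epsilon,b_0>0$ and a load balancing game with the following properties.*

1. *It has 20 players, 10 machines, two admissible machines per player, integer weights at most 1601, nondecreasing costs and no ties.*
2. *Along every trajectory of the replicator dynamics that starts in $[\eta,1-\eta]^{20}$, the Nash gap is at least $\epsilon$ at all times, and eleven players have $\liminf q_i=0$ and $\limsup q_i=1$.*
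3. *The same holds for Hedge with any constant step $b\in(0,b_0]$.*

**Proof.** We choose $\delta$ small in terms of $\eta$, then a number $\Lambda$ large, then $b_0$ small.

*The game.* Add two machines Z and Z′ to the core game. For each of the eight core machines $m$, add a *guard* of weight 200, with first machine Z and second machine $m$. Add a *timer* of weight 1601, with first machine Z′ and second machine Z.

Machine Z costs $-\eta^2\Lambda$ up to load 1600, and $\Lambda$ above. Machine Z′ costs $\Lambda-\sqrt\delta$. The core players put a load of at most 131 on any machine. For loads of at least 200, we redefine $C_m$ to be the following constant $G_m$.

| $m$ | T | V | M | A | S | B | E | U |
|---|---|---|---|---|---|---|---|---|
| $G_m$ | 9 | 9 | 10 | 11 | 11 | 12 | 13 | 14 |

Costs remain nondecreasing, and there are no ties. When all guards are on Z, the core players play the core game. When no guard is on Z, their vector of cost differences is the constant
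$$g=(-2,-1,-1,-1,-2,-1,2,-1,-1,-1,-1).$$

*The timer and the guards.* The timer uses Z with probability $\chi(t)=\sigma(y_0-\sqrt\delta\,t)$, where $y_0$ is her initial coordinate. The coordinate of the guard of $m$ equals its initial value plus
$$\Lambda I(t)-G_mt,\qquad\text{where }I(t)=\int_0^t\big(\chi-\eta^2(1-\chi)\big).$$

The function $I$ is strictly concave, with $I'(0)\ge\eta-\eta^2$ and $I'(t)\to-\eta^2$. It therefore has a unique positive zero $t_Z=h(y_0)\sqrt K$, where $h$ is positive, continuous and independent of $\delta$.

By concavity and compactness, $|I(t)|\ge c'\min(t,|t-t_Z|)$ for some $c'=c'(\eta,\delta)>0$. Hence, for every guard and uniformly over the initial states,
$$\int_0^\infty\big|q_{\rm guard}(t)-\mathbf 1_{t<t_Z}\big|\,dt\longrightarrow0\qquad(\Lambda\to\infty).\tag{6}$$
Also $q_{\rm guard}\to0$ uniformly on $[t_Z+1,\infty)$.

*The core players.* For $\Lambda$ large, (6) shows that their coordinates form an approximate solution from time $t_Z$ on. It also gives
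$$y(t_Z)=t_Z\,g+O_\eta(1).$$
This point lies in $\Omega$, and all its coordinates have modulus $\asymp_\eta\sqrt K$. By Lemma 2, its image under $L$ is within $O_\eta(\sqrt\delta)$ of a multiple of $LY$. So it is good when $\delta$ is small, and Proposition 3 applies.

Up to time $t_Z+1$, the timer can gain $\chi(t)\sqrt\delta\ge\delta^7$. Afterwards, for $\Lambda$ large, the guards change the gains of the core players by less than $\delta^7/2$. This proves the second assertion with $\epsilon=\delta^7/2$.

*Hedge.* Interpolate the iterates linearly in $y$, placing step $n$ at time $nb$. The timer's coordinate is the same as before. A guard's coordinate changes by at most $2\Lambda b$, because $I'$ is monotone with total variation at most 2. Thus, for $b\le1/\Lambda$, (6) and the sentence following it still hold, also when $q_{\rm guard}$ is evaluated at the last grid time.

For the core players, evaluating $D$ at the last grid time creates an error
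$$O\Big(K^2b\sum_iq_i(1-q_i)\Big),$$
provided $Kb\le1$. For $b_0$ small this fits within Definition 1, and the rest of the proof is unchanged. $\square$

Following [3], a game is a *Lyapunov game* if some $C^1$ function of the mixed profile has strictly negative derivative along the replicator dynamics at every non-stationary point.

**Corollary 1.** *The games of Theorem 1 are ordinal potential games, but they are not Lyapunov games.*

**Proof.** They are load balancing games without ties, so they have ordinal potentials. In a Lyapunov game, all limit points of a trajectory are stationary [3, Proposition 5]. Our trajectories accumulate at the midpoint of the edge between the profiles of phases 1 and 2, where $\dot q_1=\delta/4$. $\square$

**Corollary 2.** *In a game of Theorem 1, run the stochastic algorithm of Section 2 from a state in $[\eta,1-\eta]^{20}$. Let $N_b$ be the first round at which the Nash gap is at most $\epsilon/2$. Then $bN_b\to\infty$ in probability as $b\to0$.*

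**Proof.** Fix a time horizon. The paths whose gap is at most $\epsilon/2$ at some time within this horizon form a closed set. This set does not contain the replicator trajectory, so by weak convergence its probability tends to zero. $\square$

Corollary 2 does not exclude that noise eventually leads the stochastic algorithm to an equilibrium when $b$ is fixed.

The construction is robust in the initial state and in the step size. It does, however, use restricted sets of machines, and it tunes $\ell$, $\kappa$ and $\nu$ exactly. We do not know whether the replicator dynamics converges from almost every initial state when the costs are generic, or when every player may use every machine.

## Appendix A: A Result About Single Moves

**Lemma 4.** *Let $P(t)$, $-t_1\le t\le t_2$, be a piece of a polygon that follows the lap. Suppose that it has one corner, at $t=0$, where only player $i$ moves. Let $R\ge K^{1/6}$ and $t_1,t_2\le R^{100}$. Suppose that $|P_j|\ge R$ throughout for $j\ne i$, and that $|P_i|\ge R$ at both ends.*

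*If an approximate solution satisfies $|y(-t_1)-P(-t_1)|\le\beta$, where $\delta^{90}\le\beta\le\delta^{10}$, then $|y(t_2)-P(t_2)|=O(K^3\beta)$. Its Nash gap is at least $\delta^7$ on the whole interval.*

**Proof.** Let $d^-$ and $d^+$ be the two velocities. Since $D_i$ does not depend on $q_i$, we have $d_i^-=d_i^+$. Put $\omega=|d_i^-|\ge\delta^2/2$ and
$$z(t)=P(t)+\frac{d^+-d^-}{\omega}\,\log\big(1+e^{-\omega|t|}\big).$$
Then $z_i=P_i$ and $\dot z=d^-+(d^+-d^-)\sigma(\omega t)$. This is equation (1) with all strategies other than that of player $i$ replaced by pure ones. At both ends, $|z-P|=O(K^3e^{-R})$.

For $j\ne i$, orient the coordinate so that $P_j>0$. Either $z_j\ge P_j$, or $z_j$ is concave and takes its minimum at an end. In both cases $z_j\ge R-1$ throughout.

Argue up to the first time at which $|y-z|=1$. Replacing the other strategies by pure ones creates an error with integral $O(KR^{100}e^{-R})$, which is smaller than any fixed power of $\delta$. Moreover $\int q_i(1-q_i)=O(1/\omega)$, so $\int|\xi|=O(\delta^{98})$. It follows that $|y_i-z_i|\le2\beta$, and hence
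$$\int|\sigma(y_i)-\sigma(z_i)|\,dt\le\int_{\mathbb R}\big(\sigma(\omega t+2\beta)-\sigma(\omega t-2\beta)\big)\,dt=\frac{4\beta}{\omega}.$$
Since $|d^+-d^-|=O(K)$, we get $|y-z|=O(K^3\beta)<1$. So this estimate holds on the whole interval.

If player $i$ has probability at least $\delta^4$ on the machine she is leaving, she can gain at least $\delta^6/3$. Otherwise $Q$ is within $\delta^4$ of the pure profile after the corner. The next mover of the lap can then gain at least $\delta^2/2-O(\delta^3)$. $\square$
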